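# Lower Bounds for Computing Fitzpatrick Functions by Legendre Transforms and Monge Searching

Claude

*Autonomous unpublished manuscript*

The Fitzpatrick function of order $n$ of a monotone operator with $m$ points on the real line can be evaluated on a grid by repeated discrete Legendre transforms. We bound what this approach can achieve. Let the grid have $N$ points, with $k$ on its shorter side, and let $3\le n\le m/2$. Every straight-line program built from smooth functions of the data, nonnegative combinations, and row maxima of Monge matrices has worst-case cost $\Omega(m\min\{N,nk,m\}+N)$. The bound is attained for each fixed $n\ge3$, and within a factor $\log n$ whenever $N\ge\min\{nk,m\}$. For unrestricted algorithms we give a reduction: one grid evaluation of order 3, with $m$ and $N$ both $O(d^2)$, yields the max-plus product of two $d\times d$ integer matrices.

2020 Mathematics Subject Classification: 47H05, 52B55, 68Q17

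## Introduction

Fitzpatrick [7] represented monotone operators by convex functions. The higher-order functions $F_{A,n}$ of [4] extend this representation to cyclic monotonicity, and their limit $F_{A,\infty}$ provides antiderivatives [5]. Gardiner and Lucet [9] studied their evaluation on a grid of size $N=N_xN_{x^*}$ for an operator with $m$ points on the line. With the Linear-time Legendre Transform (LLT) [13], they obtained $F_{A,n}$ in $O(nm^2+mN_{x^*}+N)$ time. We know of no earlier lower bound for this problem beyond the size $m+N$ of its input and output.

We prove such a bound for *Monge programs*. This class contains the finite-order algorithms of [9], and it allows each Legendre transform to be replaced by a search in any Monge matrix [1]. On a $\sqrt m\times\sqrt m$ grid, where input and output both have size $\Theta(m)$, the optimal cost of a Monge program is $\Theta(nm^{3/2})$ for $3\le n\le\sqrt m$. It is $\Omega(m^2)$ for $\sqrt m\le n\le m/2$. The proof combines an operator whose Fitzpatrick function contains a max-plus convolution with a dimension count for subdifferentials.

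The closest earlier lower bounds concern circuits with binary sums and maxima, studied by Kerr [12] and Jerrum and Snir [11]. Hertrich and Stargalla [10] also allow positive scalar factors and argue with polytopes, as we do. Those models have no linear-cost Legendre transform, so their bounds do not apply to [9]. Our reduction for unrestricted algorithms uses the familiar device of hiding arbitrary weights under a quadratic term, which Chen [6], for example, applies to nearly Monge matrices.

Section 1 defines the model and records upper bounds. Section 2 constructs the operator, and Section 3 derives the lower bound. Section 4 gives the reduction, and Section 5 concludes.

## 1. Preliminary

Throughout, $A:\mathbb R\rightrightarrows\mathbb R$ is monotone and its graph is given as a sorted list of at most $m$ points. We call $A$ *strictly monotone* when both coordinates increase strictly along the list. The grid $X_x\times X_{x^*}$ is sorted, has size $N=N_xN_{x^*}$, and $k=\min\{N_x,N_{x^*}\}$.

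**Definition 1.1 ([4]).** A *chain* is a sequence $(a_1,a_1^*),\dots,(a_{n-1},a_{n-1}^*)$ of points of $\operatorname{gph}A$, repetitions allowed. Its *value* at $(x,x^*)$ is
$$\sum_{t=0}^{n-1}a_t^*a_{t+1}-\sum_{t=1}^{n-1}a_ta_t^*,\qquad a_0^*=x^*,\quad a_n=x.$$
The largest value of a chain is $F_{A,n}(x,x^*)$. In particular $F_{A,1}(x,x^*)=xx^*$.

We write $[p,h]$ for the point $(-p,h)$, and call $p$ its *width* and $h$ its *height*. At $(x,x^*)=(-\xi,\eta)$ the value of a chain becomes
$$\sum_{t=1}^{n-1}p_th_t-\sum_{t=0}^{n-1}h_tp_{t+1},\qquad h_0=\eta,\quad p_n=\xi.\tag{1}$$
The *mirror map* $[p,h]\mapsto[h,p]$ preserves monotonicity. It also preserves (1) if we reverse the chain and exchange $\xi$ and $\eta$. So the two sides of the grid play symmetric roles.

A matrix is *Monge* (with the sign suited to maxima) if
$$M_{ij}+M_{i'j'}\ge M_{ij'}+M_{i'j}\qquad(i<i',\ j<j').\tag{2}$$

**Fact 1.2 ([1]).** *The row maxima of an $I\times J$ Monge matrix can be found with $O(I+J)$ operations and entry evaluations.*

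**Definition 1.3.** A *Monge program* on an open set $\mathcal U$ of inputs is a fixed finite sequence of steps. An *expression* is a function $\ell+\sum_y\lambda_yy$ on $\mathcal U$, where $\ell$ is any differentiable function, the $y$ are results of earlier steps, and the $\lambda_y\ge0$ are constants.

A *step* specifies an $I\times J$ matrix of expressions that is Monge at every input in $\mathcal U$. Its results are the $I$ row maxima, and its cost is $I+J$. The outputs of the program are expressions, and each costs 1.

For us the input is the list of coordinates of $\operatorname{gph}A$, and the grid is fixed.

**Remark 1.4.** An ordinary maximum is a step with one row. A discrete Legendre transform is a step with entries $s_iu_j+v_j$, where $(s_i)$ and $(u_j)$ are sorted. Hence, near a strictly monotone operator, the three methods of [9] for finite $n$ (the definition, the recursion and the LLT algorithm) are Monge programs whose cost is at most proportional to their running time.

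Our lower bound holds however small $\mathcal U$ is, so it permits any branching whose outcome is constant near the input. It does not cover other branching outside the steps, or subtraction of computed maxima.

The following upper bounds use standard techniques: the recursion of [5], the LLT, and products of Monge matrices [2].

**Proposition 1.5.** *For $n\ge3$, there are Monge programs evaluating $F_{A,n}$ on the grid with cost and running time $O(nmk+N)$ and $O(m^2\log n+N)$, respectively.*

**Proof.** Splitting a chain at one of its points gives
$$F_{A,s+t}(x,x^*)=\max_{(a,a^*)\in\operatorname{gph}A}\big[F_{A,s}(a,x^*)-aa^*+F_{A,t}(x,a^*)\big].\tag{3}$$
Each $F_{A,t}$ satisfies (2) as a function of its two arguments. Indeed, replace optimal chains for the two terms on the right of (2) by their termwise minimum and maximum in $\operatorname{gph}A$. By the rearrangement inequality, the total value does not decrease. So for fixed $x^*$, formula (3) is a step with rows indexed by $x$.

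We may assume $k=N_{x^*}$. For each $x^*$, apply (3) with $t=1$, first $n-2$ times with $x\in\operatorname{Dom}A$ and then once with $x\in X_x$. This gives the first bound.

For the second, compute $F_{A,n-2}$ on $\operatorname{Dom}A\times\operatorname{Ran}A$ by binary powering in (3), at cost $O(m^2\log n)$. For each $x^*$, finish with $(s,t)=(1,n-2)$ and $(s,t)=(n-1,1)$. This adds $O(mk+N)$, and $mk\le\max\{m^2,N\}$. □

## 2. A Hard Operator

The operator consists of a core between two arms. The core computes one entry of a max-plus convolution, selected by the two points of the chain adjacent to it. The arms use the limit on the length of a chain to let the grid select many different entries.

**Lemma 2.1.** *The value at $(-\xi,\eta)$ of the two-point chain*
$$[3-u/2+\omega,\ 2+u],\qquad[2+v,\ 3-v/2+\omega']\tag{4}$$
*is*
$$8-3\eta-3\xi-\tfrac12(u+v)^2+\tfrac12(u\eta+v\xi)+\omega(2+u-\eta)+\omega'(2+v-\xi).\tag{5}$$

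**Proof.** For a chain $[p,h],[p',h']$, formula (1) reads $p(h-\eta)+h'(p'-\xi)-hp'$. Substitute (4) and expand. □

For the rest of this section let $m\ge20$, $3\le n\le m/2$ and $q=\lfloor m/10\rfloor$. For $\varepsilon>0$, the *core* is $C\cup C'$, where
$$C=\{[3-\varepsilon r/2,\ 2+\varepsilon r]:r=1,\dots,q\}$$
and $C'$ is the mirror image of $C$, indexed in the same way. We first describe the arms combinatorially.

**Definition 2.2.** A *scheme* is a sequence of *stages* $S_1,\dots,S_T$, each an ordered set of between 1 and $q$ *nodes*. Nodes are ordered by stage first. Each stage has a *gain* $G_t\in[1,1+\frac1{4n}]$. For $t\ge2$ it also has a nondecreasing *routing map*
$$\pi_t:S_1\cup\dots\cup S_{t-1}\to S_t.$$

**Lemma 2.3.** *Fix a scheme and $\delta>0$. For all small $\varepsilon>0$, its nodes can be realized as points $[p_z,h_z]$ with $p_z,h_z>0$ such that the following hold.*

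(a) *Heights increase strictly and widths decrease strictly along the nodes. Node $c$ of $S_T$ has height $2\varepsilon(q+c)$.*

(b) *$|p_zh_z-G_t|\le\delta$ for $z\in S_t$, and heights within a stage differ by a factor at most 2.*

(c) *$h_yp_z\le\delta$ when $y$ lies in an earlier stage than $z$.*

(d) *Let $y$ lie in a stage before $S_t$. Let $\tilde p$ belong to $[0,4]$ or be the width of a node in a stage after $S_t$. Then $\pi_t(y)$ is the unique maximizer over $z\in S_t$ of*
$$p_z(h_z-h_y)-h_z\tilde p.$$

**Proof.** We construct the stages in order and rescale at the end. Number the nodes of $S_t$ by $c=1,2,\dots$. Since $\pi_t$ is nondecreasing, there are thresholds $b_c>0$ such that every earlier node $y$ satisfies $h_y<b_c$ if $\pi_t(y)\le c$, and $h_y>b_c$ otherwise. For $t=1$ any thresholds will do. Set
$$h_c=H_t(q+c),\qquad p_1=G_t/h_1,\qquad p_{c+1}=p_c\,\frac{h_c-b_c}{h_{c+1}-b_c}.$$
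For large $H_t$ the widths are positive and strictly decreasing. As $H_t\to\infty$, we have $p_c\to0$ and $p_ch_c\to G_t$. Moreover,
$$p_{c+1}(h_{c+1}-h_y)-p_c(h_c-h_y)=(p_c-p_{c+1})(h_y-b_c).$$
This is positive for $c<\pi_t(y)$ and negative for $c\ge\pi_t(y)$. So, once $H_t$ is fixed, the conclusion of (d) holds for all $\tilde p$ in some interval $[0,\mu_t]$ with $\mu_t>0$.

Choose $H_t$ so large that (b), (c) and the ordering in (a) hold, and that the new widths are below $\mu_1,\dots,\mu_{t-1}$.

Finally, multiply all heights by $\lambda=2\varepsilon/H_T$ and divide all widths by $\lambda$. Products of a width and a height are unchanged. Each $\mu_t$ becomes $\mu_t/\lambda$, which exceeds 4 for small $\varepsilon$. □

Now take a left scheme and a right scheme, with all gains distinct. Let $\operatorname{gph}A$ consist of the realization of the left scheme, the core, and the mirror image of the realization of the right scheme. On the left arm, heights are at most $4\varepsilon q$ and widths are at least $(1-\delta)/(4\varepsilon q)$. The mirror statement holds on the right arm. So $A$ is strictly monotone for small $\delta$ and $\varepsilon$.

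A *source pair* consists of a left node $y$ and a right node $y'$. It determines the evaluation point $(-\xi,\eta)$, where $\eta$ is the height of $y$ and $\xi$ is the width of $y'$ in $\operatorname{gph}A$. A stage is *available* if it comes after the stage of the source in its own scheme. We only use pairs with at least $n-3$ available stages.

Select the $n-3$ available stages of largest gain. Starting from each source, apply in order the routing maps of the selected stages of its scheme. The two resulting walks form the *route* of the pair.

**Lemma 2.4.** *If $\delta$ and then $\varepsilon$ are small enough, every optimal chain for a source pair consists of the $n-3$ nodes of its route other than the sources, one point of $C$ and one point of $C'$, in order of increasing height.*

**Proof.** The schemes are fixed, and $o(1)$ refers to $\delta,\varepsilon\to0$. Extend each chain by $y$ at the start and $y'$ at the end. By (1), each point $z$ of the original chain earns $p_zh_z$, and each move from $z$ to $z'$ costs $h_zp_{z'}$.

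Divide the graph into *groups*, namely the stages and the core, ordered by height. If $z$ lies in a lower group than $z'$, then $h_zp_{z'}=o(1)$, by (c) and the bounds on the arms above. The reverse move costs
$$h_{z'}p_z=\frac{(p_zh_z)(p_{z'}h_{z'})}{h_zp_{z'}}\to\infty.$$
A move within a stage costs at least $(1-\delta)/2$, by (b). Up to $o(1)$, each core point earns 6, and a move in the core costs 4 from $C$ to $C'$, 9 from $C'$ to $C$, and 6 otherwise.

Consider an increasing chain through $C$, $C'$ and $n-3$ distinct available stages. Its value is
$$8+(\text{sum of the gains of these stages})+o(1)\ \ge\ n+5-o(1).\tag{6}$$
Total earnings are bounded, so an optimal chain never moves to a lower group. Its core points are therefore consecutive. Let there be $\nu$ of them.

If $\nu\ge1$, their earnings minus the cost of the moves between them equal $6+2s-3s'+o(1)$. Here $s$ counts moves from $C$ to $C'$, $s'$ counts the reverse moves, and $s\le s'+1$. The other points earn at most $n-1-\nu+\frac14+o(1)$. So the value is at most $n+\frac{17}4+o(1)$ unless $\nu=2$ and $s=1$. In that case it is at most $n+\frac{21}4+o(1)$, and a move within a stage would lower this bound to $n+\frac{19}4+o(1)$.

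Comparison with (6) shows that an optimal chain is of the kind considered there. Since the gains are distinct, it uses the selected stages. The terms of (1) that involve one of its left nodes form the function in (d), so that node is given by the routing map. The mirror argument applies on the right. □

A source pair *addresses* $c$ if both walks of its route end at node $c$ of the last stage of their scheme. The next lemma is where the order $n$ enters the bound.

**Lemma 2.5.** *There are an integer $K$ with $1\le K\le q/2$ and $K=\Omega(\min\{N,nk,m\})$, and two schemes with at most $5K+n$ nodes in total, such that every $c\in\{1,\dots,K\}$ is addressed by a source pair. These pairs use at most $N_{x^*}$ left sources and at most $N_x$ right sources.*

**Proof.** Exchanging the schemes if necessary, we may assume $k=N_x$. Put $Q=\lfloor q/2\rfloor$. Say that a stage *copies* if it routes node $i$ of the preceding stage to its own node $i$, and all earlier nodes to its node 1.

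Suppose first that $n\le5$, and put $K=\min\{k,Q\}$. Take $n-2$ left stages, each after the first copying, and one right stage, all with $K$ nodes. The pair formed by node $c$ of the two first stages has exactly $n-3$ available stages, and it addresses $c$.

Now let $n\ge6$. Put
$$\beta=\min\{N_{x^*},\lfloor n/2\rfloor-2,Q\},\qquad k'=\min\{k,\lfloor Q/\beta\rfloor\},$$
$$\alpha=\min\{k',\beta\},\qquad\gamma=\lfloor k'/\alpha\rfloor,\qquad K=\alpha\beta\gamma.$$
Then $\alpha+\beta\le n-4$ and $k'/2\le\alpha\gamma\le k'\le N_x$. Also $\beta\gamma\le N_{x^*}$, because either $\gamma=1$ or $\alpha=\beta$. Finally,
$$Q\ge K\ge k'\beta/2\ge\min\{k\beta/2,\ Q/4\}=\Omega(\min\{N,nk,m\}).$$

The two schemes are as follows.

- The left scheme has one-node stages $L_\ell$ for $-n<\ell\le K$. They are followed by a last stage of $K$ nodes, which routes $L_\ell$ to node $\max\{\ell,1\}$.
- The right scheme has stages $R_b$ of $\alpha$ nodes for $-\alpha<b\le\beta\gamma$, each after the first copying. They are followed by a last stage of $K$ nodes, which routes node $i$ of $R_b$ to node $\max\{(b-1)\alpha+i,1\}$.

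All routing maps are nondecreasing, and there are $4K+\alpha^2+n\le5K+n$ nodes. Give $L_\ell$ rank $\ell$ and $R_b$ rank $(b-1)\alpha+\frac12$. Let the gains decrease strictly with rank, and give the two last stages the two largest gains.

Write $c\in\{1,\dots,K\}$ as
$$c=(b-1)\alpha+i,\qquad b=g\beta+j,\qquad 1\le i\le\alpha,\quad1\le j\le\beta,\quad0\le g<\gamma.$$
Take as sources the node of $L_{\ell_0}$ and node $i$ of $R_{b_0}$, where
$$\ell_0=b\alpha+j-n+5,\qquad b_0=g\beta+i-\alpha.$$
The left source depends only on $b$, so it takes at most $\beta\gamma$ values. The right source depends only on $(g,i)$, so it takes at most $\alpha\gamma$ values. We have $\ell_0>-n$, $b_0>-\alpha$, and
$$b-b_0=j+\alpha-i\ge1,\qquad c-\ell_0=n-5-(j+\alpha-i)\ge0.$$

The available stages of rank at most $c$ are $L_{\ell_0+1},\dots,L_c$ and $R_{b_0+1},\dots,R_b$. There are exactly $n-5$ of them, so together with the two last stages they are the selected stages. The left walk enters its last stage from $L_c$, and the right walk enters its last stage from node $i$ of $R_b$. Both end at node $c$. □

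For $w=(\omega,\omega')\in\mathbb R^q\times\mathbb R^q$, define $A_w$ by adding $\omega_r$ to the width of point $r$ of $C$, and $\omega'_r$ to the height of point $r$ of $C'$.

**Proposition 2.6.** *Let $K$ be as in Lemma 2.5. For all small $\varepsilon>0$, there are a strictly monotone operator $A$ with at most $m$ points, and points $(x_c,x_c^*)$, $1\le c\le K$, of an $N_x\times N_{x^*}$ grid, such that for all $w$ near 0,*
$$F_{A_w,n}(x_c,x_c^*)=F_{A,n}(x_c,x_c^*)+\max_{\substack{1\le r,r'\le q\\ r+r'=q+c}}\big(\kappa_{c,r}\,\omega_r+\kappa_{c,r'}\,\omega'_{r'}\big),\tag{7}$$
*where $\kappa_{c,r}=2+\varepsilon r-2\varepsilon(q+c)>0$.*

**Proof.** Use the schemes of Lemma 2.5. The operator has at most $2q+5K+n\le m$ points. Let $(x_c,x_c^*)$ be the evaluation point of the pair addressing $c$.

By Lemma 2.4, an optimal chain is determined except for its points $r$ of $C$ and $r'$ of $C'$. By Lemma 2.3(a), the terms involving these two points are given by (5) with
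$$u=\varepsilon r,\qquad v=\varepsilon r',\qquad\eta=\xi=2\varepsilon(q+c).$$
At $w=0$ they equal a constant minus $\frac12\varepsilon^2(r+r'-q-c)^2$. So the optimal choices are exactly those with $r+r'=q+c$. The finitely many other chains remain suboptimal for small $w$, and (5) gives (7). □

## 3. Monge Programs

Every expression $f$ in a Monge program is a maximum of finitely many differentiable functions. Its directional derivative at a fixed input, which we take to be 0, is therefore the support function of a polytope $\partial f$. Let $E(f)$ be the linear span of $\partial f-\partial f$. The usual rules give
$$E\Big(\ell+\sum_y\lambda_yy\Big)=\sum_{\lambda_y>0}E(y),\qquad\partial\max_jf_j=\operatorname{conv}\bigcup_{j\text{ active}}\partial f_j,\tag{8}$$
where *active* means attaining the maximum at 0.

A step may have as many as $IJ$ active entries. The next lemma shows that the Monge inequality still limits its contribution to $J-1$ dimensions.

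**Lemma 3.1.** *Suppose that a Monge program has outputs $f_1,\dots,f_K$ with $E(f_c)\cap E(f_{c'})=\{0\}$ for $c\ne c'$. Then its cost is at least $\sum_c\dim E(f_c)$.*

**Proof.** Identify each row of a step with its maximum. Say that a row *serves* $c$ if it has a positive coefficient in $f_c$, or in an active entry of a row that serves $c$. By (8), such a row $y$ satisfies $E(y)\subset E(f_c)$.

Let $E_c^s$ be the sum of the spaces $E(y)$ over the rows of the first $s$ steps that serve $c$. These spaces start at $\{0\}$ and end at $E(f_c)$. It suffices to show that step $s$, with matrix $M$ and $J$ columns, increases $\sum_c\dim E_c^s$ by at most $J-1$.

*There are at most $J-1$ links.* Call $(j,j')$ a *link* of a row if $j<j'$ are consecutive among its active columns. Inequality (2) has the following consequence: if $i<i'$, $j<j'$, and the entries $M_{ij'}$ and $M_{i'j}$ are active, then so are $M_{ij}$ and $M_{i'j'}$.

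Suppose that $(j,j')$ is a link of row $i$ and $(j,j'')$ is a link of row $i'>i$. Then $j'$ is active in row $i'$, so $j''\le j'$. If $j''<j'$, then $j''$ is active in row $i$, a contradiction. Hence a link is determined by its first column.

*Links span the new directions.* Let row $i$ serve $c$ and have the link $(j,j')$. Both $E(M_{ij})$ and $E(M_{ij'})$ lie in $E_c^{s-1}$. So all vectors of $\partial M_{ij'}-\partial M_{ij}$ have the same class modulo $E_c^{s-1}$. By (8), these classes, over all such rows and links, span $E_c^s/E_c^{s-1}$.

*Each link contributes at most one dimension.* Let rows $i\le i'$ share the link $(j,j')$ and serve $c$ and $c'$, respectively. We claim that there is a vector
$$\tau\in(\partial M_{ij'}-\partial M_{ij})\cap(\partial M_{i'j'}-\partial M_{i'j}).$$
This is clear if $i=i'$. Otherwise (2) holds near 0, with equality at 0. Taking directional derivatives gives
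$$\partial M_{ij'}+\partial M_{i'j}\subset\partial M_{ij}+\partial M_{i'j'}.$$
Write a point of the left side as a point of the right side and rearrange to obtain $\tau$.

By (8), $\tau\in E(f_c)\cap E(f_{c'})$. If $c\ne c'$, then $\tau=0$ and both classes vanish. If $c=c'$, the two classes coincide. So each link supplies at most one nonzero class over all outputs together. □

**Theorem 3.2.** *Let $m\ge20$, $3\le n\le m/2$ and $N_x,N_{x^*}\ge1$. There are a strictly monotone operator $A$ with at most $m$ points and an $N_x\times N_{x^*}$ grid with the following property. Every Monge program that evaluates the Fitzpatrick function of order $n$ on this grid, for all operators in some neighbourhood of $A$, has cost*
$$\Omega\big(m\min\{N,\ nk,\ m\}+N\big).$$
*The implied constant is absolute.*

**Proof.** Take $A$ and the grid from Proposition 2.6, and restrict the program to the operators $A_w$. This gives a Monge program in $w$. Let $f_c$ be the function (7), and let $e_r,e'_r$ be the unit vectors for $\omega_r,\omega'_r$. Then $\partial f_c$ is the convex hull of
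$$\kappa_{c,r}\,e_r+\kappa_{c,q+c-r}\,e'_{q+c-r},\qquad c\le r\le q.$$
These vectors have disjoint supports, so $\dim E(f_c)=q-c$.

A nonzero vector of $E(f_c)$ has a nonempty support $S$ in the first block of coordinates, and support $q+c-S$ in the second. These two sets determine $c$. Hence $E(f_c)\cap E(f_{c'})=\{0\}$ for $c\ne c'$.

By Lemma 3.1 the cost is at least $\sum_{c\le K}(q-c)\ge Kq/2$. It is also at least the number $N$ of outputs. □

Combining the theorem with Proposition 1.5 gives the following.

**Corollary 3.3.** *For $m\ge20$ and $3\le n\le m/2$, the optimal worst-case cost of a Monge program for $F_{A,n}$ is*

(i) *$\Theta(mk+N)$ for each fixed $n$;*

(ii) *$\Theta(nmk+N)$ when $nk\le\min\{m,N\}$;*

(iii) *between $\Omega(m^2+N)$ and $O(m^2\log n+N)$ when $m\le\min\{nk,N\}$.*

**Remark 3.4.** The two extreme orders have nearly linear algorithms, which branch on the data. The function $F_{A,2}$ is a maximum of $m$ affine functions of two variables. A three-dimensional convex hull and planar point location [14] evaluate it in $O((m+N)\log m)$ time.

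For $n=\infty$, use the notation of [9, Facts 2.11 and 2.13]. There $\operatorname{conv}Aa_j=[b_j^-,b_j^+]$ and $F_{A,\infty}(x,x^*)=\max_j[a_jx^*+R_{A,a_j}(x)]$. The increment of the bracket from $j$ to $j+1$ is $(a_{j+1}-a_j)(x^*-b_j^+)$ when $a_{j+1}\le x$. It is $(a_{j+1}-a_j)(x^*-b_{j+1}^-)$ when $a_j\ge x$. On each side of $x$, the maximum is thus at the index nearest to a turning index that depends only on $x^*$. Merging and prefix sums give $O(m+N)$ time.

Table 3.1 shows the case where input and output have comparable size. On an $m\times m$ grid, by contrast, Theorem 3.2 gives only the output size, and Proposition 1.5 is within a factor $\log n$ of it.

| Order | Upper bound in [9] | Upper bound here | Lower bound for Monge programs |
|---|---|---|---|
| $n=2$ | $O(m^2)$ | $O(m\log m)$ | $\Omega(m)$ |
| $3\le n\le\sqrt m$ | $O(nm^2)$ | $O(nm^{3/2})$ | $\Omega(nm^{3/2})$ |
| $\sqrt m\le n\le m/2$ | $O(nm^2)$ | $O(m^2\log n)$ | $\Omega(m^2)$ |
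| $n=\infty$ | $O(m^2)$ | $O(m)$ | $\Omega(m)$ |

Table 3.1: Monotone operators on a $\sqrt m\times\sqrt m$ grid. The first and last rows use Remark 3.4 and the output size.

## 4. Unrestricted Algorithms

The max-plus product of matrices $P$ and $P'$ has entries $\max_r(P_{ir}+P'_{rj})$. Methods outside our model, from Fredman's [8] to that of Alman and Vassilevska Williams [3], beat Kerr's cubic circuit bound for it. We therefore do not claim Theorem 3.2 for all algorithms. We show instead that every algorithm for $F_{A,3}$ computes such products.

**Proposition 4.1.** *Let $P$ and $P'$ be integer matrices of sizes $d\times q$ and $q\times d$, with entries bounded in absolute value by an integer $W\ge1$. In $O(dq)$ operations one can construct a sorted strictly monotone operator $A$ with $2dq$ points and a uniform $(3d-2)\times(3d-2)$ grid such that each entry of the max-plus product is obtained from one grid value of $F_{A,3}$ by an affine map and rounding. All coordinates are rationals with $O(\log(2dqW))$ bits over a common denominator.*

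**Proof.** Put $B=2q+1$, $D=3Bd$ and $\varepsilon=1/(100WD^3)$. For $1\le s,t\le d$ and $1\le r,r'\le q$, let $U=Bs+r$, $V=Bt+r'$, and
$$\varphi(U)=\tfrac12(r^2-U^2)+\frac{P_{sr}}{10W},\qquad\psi(V)=\tfrac12(r'^2-V^2)+\frac{P'_{r't}}{10W}.$$
Then $U,V\le D$ and $|\varphi|,|\psi|\le D^2$.

Let $\operatorname{gph}A$ consist of the two families (4) with
$$u=\varepsilon U,\quad\omega=\tfrac12\varepsilon^2\varphi(U),\qquad v=-\varepsilon V,\quad\omega'=\tfrac12\varepsilon^2\psi(V).$$
Since $|\omega|,|\omega'|<\varepsilon/4$, the operator is strictly monotone. For the entry $(i,j)$, evaluate at
$$\eta=2\varepsilon Y,\quad\xi=-2\varepsilon Z,\qquad\text{where }Y=B(2i-j),\quad Z=B(2j-i).$$
These points lie on a uniform grid of the stated size, and $|Y|,|Z|\le D$. A common denominator is $20W/\varepsilon^2$.

The two families lie within $10^{-3}$ of $[3,2]$ and $[2,3]$ in each coordinate, and $|\xi|,|\eta|<10^{-3}$. So chains of the form (4) have value within $0.1$ of 8, while all others have value below $6.1$.

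By (5), a chain (4) has value $8-3\eta-3\xi+\varepsilon^2\Psi$, up to an error of at most $3\varepsilon^3D^3$, where
$$\Psi=-\tfrac12(U-V)^2+YU+ZV+\varphi(U)+\psi(V).$$
With $U'=U-Bi$ and $V'=V-Bj$, expansion gives
$$\Psi=B^2(i^2-ij+j^2)-\tfrac12\big[(U'-V')^2+(U'^2-r^2)+(V'^2-r'^2)\big]+\frac{P_{sr}+P'_{r't}}{10W}.$$

If $s=i$ then $U'=r$, and otherwise $|U'|>q\ge r$. The same holds for $V'$ with $t$, $j$ and $r'$. So the bracket is a nonnegative integer, which vanishes exactly when $s=i$, $t=j$ and $r=r'$. The last term has absolute value at most $1/5$, so the bracket vanishes at every maximizer of $\Psi$. Therefore
$$10W\Big(\frac{F_{A,3}(-\xi,\eta)-8+3\eta+3\xi}{\varepsilon^2}-B^2(i^2-ij+j^2)\Big)$$
differs from $\max_r(P_{ir}+P'_{rj})$ by at most $30W\varepsilon D^3=0.3$. □

**Corollary 4.2.** *Suppose that $F_{A,3}$ can be evaluated exactly in $O((m+N)^\theta)$ time, where $\theta\ge1$, for sorted strictly monotone operators and uniform square grids with polynomially bounded integer coordinates. Then the max-plus product of $d\times d$ matrices with polynomially bounded integer entries can be computed in $O(d^{2\theta})$ time.*

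**Proof.** Take $q=d$ in Proposition 4.1 and clear denominators. Multiplying all coordinates by $\lambda$ multiplies the values of $F_{A,3}$ by $\lambda^2$. □

Proposition 1.5 gives $\theta=3/2$. Any smaller exponent yields a truly subcubic max-plus product, which was first obtained in 2026 [3]; see also [15]. A nearly linear algorithm, as for the orders 2 and $\infty$, would give nearly quadratic time for this product and hence for Boolean matrix multiplication.

## 5. Conclusion

For monotone operators on the line and $3\le n\le m/2$, we have determined the cost of evaluating $F_{A,n}$ by Monge programs up to a factor $\log n$ whenever $N\ge\min\{nk,m\}$, and up to a constant for fixed $n$. Within this class, the term $mN_{x^*}$ of [9] is necessary on square grids from order 3 on. At order $\sqrt m$, a cost of order $m^2$ is necessary even when only $m$ values are requested.

We do not know whether Monge programs attain the bound $mN$ when $N<\min\{nk,m\}$. We also leave open whether Corollary 4.2 has a converse, which would turn fast max-plus products into faster algorithms for $F_{A,3}$.
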